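# Exact penalization of one singular value over an affine section of the spectral norm ball can require the exponent $2^{-\Theta(n^2)}$

Claude

*Autonomous unpublished manuscript*

On the spectral norm ball of $n\times n$ matrices, $\sum_{i>r}\sigma_i(X)^p$ is an exact penalty for the constraint $\operatorname{rank}(X)\le r$ for every $0<p\le1$. We determine, up to constant factors in $\log(1/p)$, how small $p$ must be in the worst case when affine constraints are added. First, we construct strictly feasible linear matrix inequalities of order $m$ whose planar projections touch a parabola to order $2^{\Omega(m^2)}$. Contact with a line never has order above $2^{m-1}$. Second, we deduce that for $r=n-1$, where one singular value is penalized, the worst-case exponent is $p=2^{-\Theta(n^2)}$. In contrast, $p=2^{-O(n)}$ suffices at this rank if the norm constraint is inactive at every feasible point. Third, we show that for all $1\le r<n$ the worst-case exponent is $2^{-\Theta(nr)}$, and the largest possible number of connected components of the feasible set is $2^{\Theta(nr)}$.

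**Keywords:** rank constraint, exact penalty, Hölder error bound, linear matrix inequality, order of contact.

## 1. Introduction

Rank constraints usually come with linear side conditions, such as the unit diagonal of a correlation matrix or measured distances between sensors. This paper concerns the problem

$$\min_{X\in\mathbb R^{n\times n}} f(X)\quad\text{subject to}\quad \operatorname{rank}(X)\le r,\quad X^{\mathrm T}X\preceq I_n,\quad X\in\mathcal L, \tag{1}$$

where $1\le r<n$, $f$ is continuously differentiable and $\mathcal L$ is an affine subspace. We write

$$\bar{\mathcal C}=\{X: X^{\mathrm T}X\preceq I_n\},\qquad \mathcal K=\bar{\mathcal C}\cap\mathcal L,\qquad \mathcal F=\{X\in\mathcal K:\operatorname{rank}(X)\le r\},$$

and always assume $\mathcal F\neq\varnothing$. Let $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ be the singular values, and let $g$ be nondecreasing with $g(0)=0$. The associated penalty model is

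$$\min_{X\in\mathcal K}F_\mu(X):=f(X)+\mu\sum_{i=r+1}^n g(\sigma_i(X)). \tag{2}$$

It is *exact* if (1) and (2) have the same global minimizers for all large $\mu$.

The choice $g(u)=u$ was used by Gao and Sun (2010), and $g(u)=u^p$ by Liu *et al.* (2020) on the semidefinite box $0\preceq X\preceq I$. Zhang *et al.* (2025) proved that, without affine constraints, (2) is exact whenever $g(u)\ge u$ on $[0,1]$. They view the spectral norm constraint as a normalization. In their application to correlation matrices, the affine constraint is handled by a separate quadratic penalty, which their exactness theorem does not cover.

To measure how far that theorem extends, let $p^*(n,r)$ be the supremum of those $p\in(0,1]$ for which $g(u)=u^p$ is exact for all $\mathcal L$ and $f$. This number is governed by error bounds of the form

$$\operatorname{dist}(X,\mathcal F)\le\kappa\,\sigma_{r+1}(X)^p\qquad(X\in\mathcal K). \tag{3}$$

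Bounds with $p=1$ hold under calmness conditions and for several structured sets (Bi and Pan, 2016; Qian *et al.*, 2021). Without such conditions, effective Łojasiewicz inequalities give explicit but very small exponents. They were applied to smallest singular values by Dinh and Pham (2017), to rank constrained least squares by Yu *et al.* (2022), and to rank constrained affine sets by Chen *et al.* (2025).

The standard examples in the opposite direction are chains of squarings $x_{j+1}=x_j^2$ (Kollár, 1999; Sturm, 2000; Pataki and Touzov, 2024). In matrix form they spend at least one row on each squaring, so they force only $p\le2^{-\Omega(n)}$. For convex constraints nothing worse can happen: Sturm (2000) proved that a linear matrix inequality (LMI) of order $m$, together with any affine equations, has an error bound with exponent $2^{-(m-1)}$ on bounded sets. The boundary of a projection of its solution set can have algebraic degree $2^{\Theta(m^2)}$ (Nie *et al.*, 2010; Fawzi and Safey El Din, 2018). However, a degree counts complex solutions and gives no lower bound on real orders of contact.

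For $r=n-1$, the set $\mathcal F$ is cut out of an LMI region by the single equation $\det X=0$. One might therefore expect $p^*(n,n-1)=2^{-\Theta(n)}$. We show that this is false, and that the normalization is responsible. Our contributions are the following.

(i) For $m=7k$ with $k\ge3$ odd, we construct a strictly feasible LMI of order $m$ which, with one nonconvex constraint $y\le x_1^2$, has no error bound with exponent above $2^{-m^2/392}$ (Theorem 1).

(ii) For $22\le r<n$ we obtain $p^*(n,r)\le2^{-r^2/392}$. In the examples, $\mathcal L$ meets the interior of the ball and only one penalized singular value can be nonzero (Theorem 2).

(iii) Every $p\le2^{-10nr}$ is exact (Theorem 3). If no feasible matrix has more than $s$ singular values equal to one, then every $p\le2^{-Cn(n-r+s)}$ is exact, where $C$ is an absolute constant (Theorem 4).

(iv) For all $1\le r<n$,
$$2^{-10nr}\le p^*(n,r)\le2^{-nr/1000}.$$
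The largest possible number of components of $\mathcal F$ lies between $2^{nr/1000}$ and $2^{5nr}$ (Corollary 1).

The main step is (i). It makes the convex constraint carry out $\Omega(m^2)$ squarings, while a single scalar square is left to the nonconvex constraint. The construction uses block versions of the moment matrices by which Lasserre (2009) and Helton and Nie (2010) represent convex sets.

Section 2 builds the LMI. Section 3 proves the lower and upper bounds for the penalty model. Section 4 gives consequences for penalty algorithms, and Section 5 lists open questions. The quoted results from real algebraic geometry are stated in Appendix A.

Throughout, $\mathcal S^k$ is the space of real symmetric $k\times k$ matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\oplus$ forms block diagonal matrices. In estimates for a fixed instance, the constants in $O(\cdot)$ may depend on that instance.

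## 2. Semidefinite construction

### 2.1. Many squarings inside one matrix square

**Definition 1.** A *squaring chain of length $N$* is a map $q:\mathbb R^N\to\mathbb R^N$ with
$$q_j(x)=x_j^2+\eta_j(x),$$
where $\eta_j$ is a quadratic form each of whose monomials contains some $x_l$ with $l>j$. In particular, $\eta_N=0$. With $Tx=(x_2,\dots,x_N,0)$, its *residual* at $b\in\mathbb R^N$ is
$$e_b(x)=q(x)-Tx-b.$$

The first lemma finds a chain of length about $k^2/8$ in the square of a $k\times k$ matrix. It is the usual leading term argument for polynomials, applied to matrices ordered first by bandwidth and then by degree along the outermost diagonal.

**Lemma 1.** *Let $k\ge1$ be odd and $N=(k+1)(k+3)/8$. There are an injective linear map $A:\mathbb R^N\to\mathcal S^k$ and a surjective linear map $c:\mathcal S^k\to\mathbb R^N$ such that $q(x)=c(A(x)^2)$ is a squaring chain.*

*Proof.* There are $N$ pairs $(a,h)$ of nonnegative integers with $a+h\le(k-1)/2$. Number them lexicographically as $(a_j,h_j)$. For $(a,h)=(a_j,h_j)$, let $P_j\in\mathcal S^k$ have the entry $i^h$ in positions $(i,i+a)$ and $(i+a,i)$ for $1\le i\le k-a$, and zeros elsewhere. For any $k\times k$ matrix $Y$, put

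$$c_j(Y)=\frac1{(2h)!}\sum_{i=0}^{2h}(-1)^i\binom{2h}{i}Y_{i+1,\,i+1+2a}.$$

This is a normalized difference of order $2h$ along superdiagonal number $2a$. The indices are admissible because $2a+2h+1\le k$.

Let $l,l'\le j$. If $a_l+a_{l'}<2a$, that superdiagonal of $P_lP_{l'}$ is zero. Otherwise $a_l=a_{l'}=a$ and $h_l,h_{l'}\le h$, and
$$(P_lP_{l'})_{i,i+2a}=i^{h_l}(i+a)^{h_{l'}}$$
is a monic polynomial in $i$ of degree $h_l+h_{l'}$. Hence

$$c_j(P_j^2)=1,\qquad c_j(P_lP_{l'})=0\quad\text{if } l,l'\le j\text{ and }(l,l')\ne(j,j). \tag{4}$$

Set $A(x)=\sum_jx_jP_j$ and $c=(c_1,\dots,c_N)$. By (4), $q$ is a squaring chain. If $x_j$ is the last nonzero coordinate of $x$, then $q_j(x)=x_j^2\neq0$, so $A$ is injective. The matrix $(c_j(P_l^2))_{j,l}$ is triangular with unit diagonal, so $c$ is surjective. ■

The extra terms $\eta_j$ do not alter the familiar behavior of repeated squaring.

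**Lemma 2.** *Let $q$ be a squaring chain of length $N$.*

*(i) On bounded sets, $\|x\|=O(\|e_0(x)\|^{2^{-N}})$. There is an analytic curve $x(t)$, defined for small $|t|$, with*
$$x(0)=0,\qquad x_1(t)=t,\qquad \|e_0(x(t))\|=t^{2^N}(1+O(t)).$$

*(ii) There is a neighborhood $\mathcal U$ of the origin such that, for every small $\delta>0$, some $b$ with $\|b\|_\infty\le\delta$ has the following property: $e_b$ has exactly $2^N$ zeros in $\mathcal U$, and they all satisfy $\|x\|_\infty\le\delta$.*

*Proof.* (i) Put $\varepsilon=\|e_0(x)\|$. On a bounded set,
$$x_N^2\le\varepsilon,\qquad x_j^2\le\varepsilon+O\Big(\max_{l>j}|x_l|\Big).$$
Downward induction gives $|x_j|=O(\varepsilon^{2^{j-N-1}})$, which proves the first claim.

At the origin, the Jacobian of the first $N-1$ components of $e_0$ with respect to $x_2,\dots,x_N$ is $-I$. The implicit function theorem gives an analytic curve $x(t)=O(t)$ with $x_1=t$ and $x_{j+1}=x_j^2+\eta_j(x)$ for $j<N$.

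We claim that $x_{j+1}=x_j^2(1+O(t))$. If this holds for all larger indices, then $|x_l|\le|x_{j+1}|$ for $l>j$ and small $|t|$. Thus $\eta_j(x)=O(|t|\,|x_{j+1}|)$, and the claim follows for $j$. Consequently, the remaining component of $e_0$ is $x_N^2=t^{2^N}(1+O(t))$.

(ii) Let $\Lambda\ge1$ bound the sum of the absolute values of the coefficients of each $\eta_j$, and put $\mathcal U=\{\|x\|_\infty\le1/\Lambda\}$. For $\delta<1/\Lambda$ define
$$\delta_1=\delta,\qquad\delta_{j+1}=\delta_j^2/8,\qquad b_j=\delta_j^2/2.$$
With $x_{N+1}=0$, the equations $e_b(x)=0$ read
$$x_j^2=\psi_j(x):=b_j+x_{j+1}-\eta_j(x).$$
If $x\in\mathcal U$ and $|x_l|\le\delta_l$ for all $l>j$, then $|x_{j+1}-\eta_j(x)|\le2\delta_{j+1}$, so

$$\delta_j^2/4\le\psi_j(x)\le3\delta_j^2/4. \tag{5}$$

By downward induction, every zero in $\mathcal U$ lies in the box $\mathcal B=\{|x_j|\le\delta_j\text{ for all }j\}$ and has no zero coordinate.

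For each of the $2^N$ choices of signs, (5) shows that $x\mapsto(\pm\sqrt{\psi_j(x)})_j$ maps $\mathcal B$ into itself. Use the norm $|x|_*=\max_j|x_j|/\delta_j$. For $x,x'\in\mathcal B$,
$$|\psi_j(x)-\psi_j(x')|\le(1+2\Lambda\delta)\,\delta_{j+1}|x-x'|_*\le\tfrac38\,\delta_j^2\,|x-x'|_* .$$
Since $\sqrt{\psi_j(x)}+\sqrt{\psi_j(x')}\ge\delta_j$, the map is a contraction with constant $3/8$. There is therefore exactly one zero with each sign pattern. ■

### 2.2. Contact between an LMI region and a parabola

The function $x_1^2+\|e_0(x)\|^2$ equals $\|x\|^2$ up to terms of higher order, so it is convex near the origin. Its minimum for fixed $x_1=t$ agrees with $t^2$ to order $2^{N+1}$. We want to reproduce this behavior with an LMI of order $O(k)$, although the function involves $\Theta(k^2)$ squarings.

For $\rho>0$ and $A,M_2,M_3,M_4\in\mathcal S^k$, consider the conditions

$$\begin{pmatrix}I&A&M_2\\A&M_2&M_3\\M_2&M_3&M_4\end{pmatrix}\succeq0,\qquad
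\begin{pmatrix}\rho^2I-M_2&\rho^2A-M_3\\\rho^2A-M_3&\rho^2M_2-M_4\end{pmatrix}\succeq0. \tag{6}$$

**Lemma 3.** *If $\sigma_1(A)\le\rho$, then (6) holds with $M_j=A^j$. Conversely, suppose that (6) holds and put $D=M_2-A^2$. Then $D\succeq0$, $\sigma_1(A)\le\rho$, and*

$$\operatorname{tr}M_4\le\operatorname{tr}A^4+6\rho^2\operatorname{tr}D. \tag{7}$$

*If also $D=0$, then $M_3=A^3$ and $M_4=A^4$.*

*Proof.* For $M_j=A^j$ the two matrices are $(I,A,A^2)^{\mathrm T}(I,A,A^2)$ and $(I,A)^{\mathrm T}(\rho^2I-A^2)(I,A)$. This proves the first claim.

Now assume (6). A Schur complement in the first matrix gives

$$\begin{pmatrix}D&M_3-AM_2\\M_3-M_2A&M_4-M_2^2\end{pmatrix}\succeq0. \tag{8}$$

Together with the second matrix, this shows $A^2\preceq M_2\preceq\rho^2I$.

Let $v$ be a unit eigenvector of $A$ with eigenvalue $\lambda$. Define a linear functional $E$ on polynomials in $\xi$ of degree at most four by
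$$E[1]=1,\qquad E[\xi]=\lambda,\qquad E[\xi^j]=v^{\mathrm T}M_jv\quad(j=2,3,4).$$
Then $E[(\xi-\lambda)^2]=v^{\mathrm T}Dv$. Testing (6) on vectors whose blocks are multiples of $v$ yields
$$E[(\xi-\lambda)^4]\ge0,\qquad E[(\rho^2-\xi^2)(\xi-\lambda)^2]\ge0.$$
Apply $E$ to the identity
$$\xi^4-\lambda^4-4\lambda^3(\xi-\lambda)=(2\xi^2+4\lambda^2)(\xi-\lambda)^2-(\xi-\lambda)^4.$$
We obtain
$$v^{\mathrm T}M_4v-\lambda^4\le(2\rho^2+4\lambda^2)\,v^{\mathrm T}Dv\le6\rho^2\,v^{\mathrm T}Dv.$$
Summing over an orthonormal eigenbasis gives (7).

If $D=0$, then (8) gives $M_3=A^3$ and $M_4\succeq A^4$, and (7) forces $M_4=A^4$. ■

**Theorem 1.** *Let $k\ge3$ be odd, $N=(k+1)(k+3)/8$ and $\nu=2^{N+1}$. There exist an injective affine map $z\mapsto\mathcal M(z)\in\mathcal S^{7k}$, a coordinate $x_1$ of $z$, and affine functions $y,\tilde y$ with the following properties.*

*The set $\mathcal Z=\{z:\mathcal M(z)\succeq0\}$ contains the origin and a point with $\mathcal M(z)\succ0$. Each of $y,\tilde y$ is at least $x_1^2$ on $\mathcal Z$, is less than $1$ at the origin, and has compact sublevel sets in $\mathcal Z$. Moreover:*

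*(i) $\|z\|^\nu=O(y(z)-x_1^2)$ on bounded subsets of $\mathcal Z$, and there is an analytic curve $z(t)\in\mathcal Z$, defined for small $|t|$, with*
$$z(0)=0,\qquad x_1(t)=t,\qquad y(z(t))=t^2+t^\nu(1+O(t));$$

*(ii) $\tilde y-x_1^2$ has exactly $2^N$ zeros in $\mathcal Z$, all with $|x_1|<1$.*

*Proof.* Take $A=A(x)$ and $c$ from Lemma 1. On $\mathbb R^N\times\mathcal S^k$, the quadratic form
$$x_1^2+\|c(M_2)-Tx\|^2+\|M_2\|^2$$
is positive definite. It remains so after subtracting $\alpha\|A(x)\|^2$ for a small $\alpha>0$. The number of variables is $N+k(k+1)/2$, which is at most $k^2$ for $k\ge3$. Hence there is a linear map $W=W(x,M_2)$ into $\mathbb R^{k\times k}$ with

$$\|W\|^2=x_1^2+\|c(M_2)-Tx\|^2+\|M_2\|^2-\alpha\|A\|^2. \tag{9}$$

Choose $\rho>0$ so small that $12\rho^2\le\alpha$ and $\{x:\sigma_1(A(x))\le\rho\}$ lies in the neighborhood $\mathcal U$ of Lemma 2.

The variable is $z=(x,M_2,M_3,M_4,Z)$, with all four matrices in $\mathcal S^k$. Let $\mathcal M(z)$ be the direct sum of the two matrices in (6) and
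$$\begin{pmatrix}I&W\\W^{\mathrm T}&Z\end{pmatrix}.$$
Its order is $3k+2k+2k$, and it determines $z$. By Lemma 3, the point
$$\hat z(x)=\big(x,A^2,A^3,A^4,W^{\mathrm T}W\big),\qquad W=W(x,A^2),$$
belongs to $\mathcal Z$ whenever $\sigma_1(A)\le\rho$. In particular, $0=\hat z(0)\in\mathcal Z$.

For strict feasibility, take $x=0$, $M_2=\rho^2I/3$, $M_3=0$, $M_4=\rho^4I/5$ and $Z=W^{\mathrm T}W+I$. The scalar factors are the moments of the uniform distribution on $[-\rho,\rho]$, so both matrices in (6) are positive definite.

For $b\in\mathbb R^N$ define the affine function
$$y_b(z)=\operatorname{tr}Z+\alpha\operatorname{tr}M_2-\operatorname{tr}M_4-2\langle b,c(M_2)-Tx\rangle+\|b\|^2.$$
On $\mathcal Z$ we have

$$A^2\preceq M_2\preceq\rho^2I,\qquad0\preceq M_4\preceq\rho^2M_2,\qquad\begin{pmatrix}M_2&M_3\\M_3&M_4\end{pmatrix}\succeq0. \tag{10}$$

Thus all variables except $Z$ are bounded. Since $Z\succeq0$, the sublevel sets of $y_b$ in $\mathcal Z$ are compact.

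Write $D=M_2-A^2$. By (9),

$$y_b-x_1^2=\|e_b(x)+c(D)\|^2+\alpha\operatorname{tr}D+\big(\|M_2\|^2-\operatorname{tr}M_4\big)+\operatorname{tr}(Z-W^{\mathrm T}W). \tag{11}$$

In particular,

$$y_b(\hat z(x))-x_1^2=\|e_b(x)\|^2. \tag{12}$$

For $z\in\mathcal Z$, both $D$ and $Z-W^{\mathrm T}W$ are positive semidefinite, and $\|M_2\|^2=\|A^2+D\|^2\ge\operatorname{tr}A^4$. By (7), the third term of (11) is at least $-6\rho^2\operatorname{tr}D$. Therefore

$$y_b-x_1^2\ge\|e_b(x)+c(D)\|^2+\frac\alpha2\operatorname{tr}D+\operatorname{tr}(Z-W^{\mathrm T}W)\ge0\qquad\text{on }\mathcal Z. \tag{13}$$

By (12), (13) and Lemma 3, the zeros of $y_b-x_1^2$ in $\mathcal Z$ are exactly the points $\hat z(x)$ with $e_b(x)=0$ and $\sigma_1(A(x))\le\rho$.

For (i), take $y=y_0$ and put $\varepsilon=y-x_1^2$. On a bounded subset of $\mathcal Z$, (13) gives
$$D=O(\varepsilon),\qquad Z-W^{\mathrm T}W=O(\varepsilon),\qquad e_0(x)=O(\varepsilon^{1/2}).$$
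Lemma 2(i) yields $x=O(\varepsilon^{1/\nu})$. The same bound follows for $M_2=A^2+D$, then for $M_4$ and $M_3$ by (10), and finally for $Z$. By (12), the curve $z(t)=\hat z(x(t))$ has the required properties.

For (ii), take $\tilde y=y_b$ with $b$ from Lemma 2(ii). Choose $\delta<1$ so small that $\|b\|<1$ and all $2^N$ zeros satisfy $\sigma_1(A(x))\le\rho$. ■

**Remark 1.** With $m=7k$ we have $\nu>2^{m^2/392}$. The projection of $\mathcal Z$ to the $(x_1,y)$ plane thus touches the parabola $y=x_1^2$ to order $2^{\Omega(m^2)}$. Adding the convex constraint $y\ge x_1^2$ to any LMI of order $m$ gives an LMI of order $m+2$, to which Sturm's bound applies. Reversing this one inequality is what changes the order from $2^{O(m)}$ to $2^{\Omega(m^2)}$.

The power $m^2$ cannot be improved in either part of the theorem. Writing $\mathcal M(z)=GG^{\mathrm T}$ describes the contact set by quadratic equations in $G$ and $x_1$. Facts A1 and A2 then bound both the order of contact and the number of components by $2^{O(m^2)}$.

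## 3. Exactness of the penalty model

### 3.1. Lower bound with one penalized singular value

We place the LMI at singular value one and the parabola at singular value zero.

**Theorem 2.** *Let $22\le r<n$, and let $k$ be the largest odd integer with $7k+1\le r$. Define $N$ and $\nu=2^{N+1}$ as in Theorem 1. Then $N\ge r^2/392-1/8$, and there are two affine subspaces of $\mathcal S^n$ with the following properties. Each contains a matrix with $\sigma_1<1$, and for each, all matrices in $\mathcal K$ are positive semidefinite of rank at most $r+1$.*

*(i) For the first subspace, $\mathcal F$ is a single point $X^0$ and (3) holds with $p=1/\nu$. There is an analytic curve $X(t)\in\mathcal K$, defined for small $|t|$, with*

$$X(0)=X^0,\qquad X'(0)\ne0,\qquad\sigma_{r+1}(X(t))\le t^\nu. \tag{14}$$

*If $\langle\nabla f(X^0),X'(0)\rangle\ne0$ and $\liminf_{u\downarrow0}g(u)/u^{1/\nu}=0$, then $X^0$ is not a local minimizer of (2) for any $\mu>0$.*

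*(ii) For the second subspace, $\mathcal F$ consists of exactly $2^N$ points.*

*Proof.* We have $k\ge3$ and $7(k+2)\ge r$. Hence $N=((k+2)^2-1)/8\ge r^2/392-1/8$.

Let $w$ be $y$ for (i) and $\tilde y$ for (ii). Choose $\tau>0$ such that $\tau\mathcal M(z)\preceq I/2$ on the compact set $\{z\in\mathcal Z:w(z)\le2\}$. Let $\mathcal L$ be the image of the injective affine map

$$\mathcal X(z)=\big(I_{7k}-\tau\mathcal M(z)\big)\oplus\frac12\begin{pmatrix}1&x_1\\x_1&w(z)\end{pmatrix}\oplus\frac12I_{r-7k-1}\oplus0_{n-r-1}. \tag{15}$$

Suppose that $\mathcal X(z)\in\bar{\mathcal C}$. The first block forces $z\in\mathcal Z$, and the second forces $w(z)\le2$. Hence the eigenvalues of the first block lie in $[1/2,1]$.

The second block is positive semidefinite because $w\ge x_1^2$. Its larger eigenvalue lies in $[1/2,1]$, its smaller eigenvalue is at most $1/2$, and their product is $(w-x_1^2)/4$. The smaller one is therefore $\sigma_{r+1}(\mathcal X(z))$, and

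$$\tfrac14(w-x_1^2)\le\sigma_{r+1}(\mathcal X(z))\le\tfrac12(w-x_1^2),\qquad\sigma_i(\mathcal X(z))=0\quad(i>r+1). \tag{16}$$

Conversely, let $z\in\mathcal Z$ and $w(z)<1$. Then the second block is positive semidefinite with trace less than one, so $\mathcal X(z)\in\mathcal K$. This applies to all points of $\mathcal Z$ near the origin and to all zeros of $w-x_1^2$ in $\mathcal Z$. By convexity, there are points with $\mathcal M(z)\succ0$ arbitrarily near the origin, and these give $\sigma_1(\mathcal X(z))<1$.

Theorem 1 and (16) now give both descriptions of $\mathcal F$, the error bound, and (14) with $X(t)=\mathcal X(z(t))$.

Finally, suppose that $\langle\nabla f(X^0),X'(0)\rangle\ne0$. For some $a>0$ and all small $t$ of a suitable sign,

$$F_\mu(X(t))\le f(X^0)-a|t|+\mu g(t^\nu). \tag{17}$$

Under the assumption on $g$, the right side is below $f(X^0)=F_\mu(X^0)$ along a sequence $t\to0$. ■

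The condition on $f$ holds for almost every linear objective. It also holds for $f(X)=\frac12\|X-B\|^2$ whenever $B$ lies outside one hyperplane. Thus $p^*(n,r)\le1/\nu\le2^{-r^2/392}$. Since $\mathcal K=\{X\in\mathcal L:0\preceq X\preceq I\}$ here, the same examples apply to affine sections of the semidefinite box of Liu *et al.* (2020).

### 3.2. Upper bounds

We first record the standard passage from an error bound to exactness, which also underlies Theorem 2 of Zhang *et al.* (2025).

**Lemma 4.** *Suppose that (3) holds and $g(u)\ge u^p$ on $[0,1]$. Let $L_f$ be a Lipschitz constant of $f$ on $\bar{\mathcal C}$. Then (1) and (2) have the same global minimizers for $\mu>\kappa L_f$.*

*Proof.* On $\mathcal F$ we have $F_\mu=f$. If $X\in\mathcal K\setminus\mathcal F$ and $Y$ is a nearest point of $\mathcal F$, then
$$F_\mu(X)\ge f(Y)+(\mu-\kappa L_f)\,\sigma_{r+1}(X)^p>F_\mu(Y).\qquad■$$

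Since $\sigma_{r+1}\le1$ on $\mathcal K$, the bound (3) remains true when $p$ is decreased. The next theorem is a direct application of known results to a factorization with $O(nr)$ variables.

**Theorem 3.** *For every $\mathcal L$, the bound (3) holds with $p=2^{-10nr}$, and $\mathcal F$ has at most $2^{5nr}$ connected components.*

*Proof.* Consider the system

$$U^{\mathrm T}U=I_r,\qquad V^{\mathrm T}V+H^{\mathrm T}H=I_r,\qquad UV^{\mathrm T}\in\mathcal L, \tag{18}$$

with $U,V\in\mathbb R^{n\times r}$ and $H\in\mathbb R^{r\times r}$. These are quadratic equations in fewer than $3nr$ unknowns. Their solution set is compact, and $(U,V,H)\mapsto UV^{\mathrm T}$ maps it onto $\mathcal F$. By Fact A2, $\mathcal F$ has at most $3^{3nr}\le2^{5nr}$ components.

For $X\in\mathcal K$, write its rank $r$ truncated singular value decomposition as $UV^{\mathrm T}$ with $U^{\mathrm T}U=I_r$, and put $H=(I_r-V^{\mathrm T}V)^{1/2}$. This triple lies in a fixed compact set and satisfies (18) with residual $O(\sigma_{r+1}(X))$. Since $9^{3nr}\le2^{10nr}$, Fact A1 gives a solution $(\hat U,\hat V,\hat H)$ within distance $O(\sigma_{r+1}(X)^p)$. Then $\|X-\hat U\hat V^{\mathrm T}\|=O(\sigma_{r+1}(X)^p)$. ■

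When $r$ is close to $n$, a much better exponent is available unless many singular values equal one. The proof reads the exponent from a planar set obtained by quantifier elimination, a method used by Solernó (1991) and by Basu and Mohammad-Nezhad (2024). Before eliminating, we reduce the number of variables by passing to faces of a polytope.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If every matrix in $\mathcal F$ has at most $s$ singular values equal to one, then (3) holds with $p=2^{-Cn(n-r+s)}$.*

*Proof.* By compactness, it suffices to prove (3) near each $X^0\in\mathcal F$. Decreasing $s$, assume that $X^0$ has exactly $s$ singular values equal to one. Choose $\theta\in(0,1)$ and a polytope $\Pi$, a neighborhood of $X^0$ in $\mathcal L$, such that every matrix in $\Pi$ has exactly $s$ singular values above $\theta$.

On $\mathcal L\times\mathbb R^{n\times(n-r)}$ define
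$$\phi(X,G)=\|XG\|^2+\|G^{\mathrm T}G-I\|^2+\operatorname{dist}(X,\bar{\mathcal C})^2.$$
This function is semialgebraic and has a locally Lipschitz gradient. Its zero set projects onto $\mathcal F$. Put
$$\mathcal D=\Pi\times\{G:\|G\|^2\le n-r+1\},\qquad\Gamma=\big\{(\phi,\|\nabla\phi\|^2)(X,G):(X,G)\in\mathcal D\big\}.$$
Both sets are compact.

Let $(X,G)\in\mathcal D$ and $Y=XG$. Let $U,\Sigma,V$ contain the $s$ leading singular triples of $X$, and let $\Sigma_+$ be the positive part of $\Sigma-I$. Then $\operatorname{dist}(X,\bar{\mathcal C})=\|\Sigma_+\|$ and
$$\nabla_X\phi=2\mathcal P\big(YG^{\mathrm T}+U\Sigma_+V^{\mathrm T}\big),\qquad\nabla_G\phi=2X^{\mathrm T}Y+4G(G^{\mathrm T}G-I),$$
where $\mathcal P$ is the orthogonal projector onto the direction space of $\mathcal L$. Consider the matrices $\hat X\in\Pi$ satisfying

$$\hat XG=Y,\qquad\hat X^{\mathrm T}Y=X^{\mathrm T}Y,\qquad\hat XV=U\Sigma,\qquad\hat X^{\mathrm T}U=V\Sigma. \tag{19}$$

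By the choice of $\Pi$, the matrices $U,\Sigma,V$ also give the leading singular triples of $\hat X$. Hence $\phi$ and $\nabla\phi$ take the same values at $(\hat X,G)$ as at $(X,G)$.

The system (19) consists of $\omega=2n(n-r+s)$ linear equations in $\hat X$, and $X$ solves it. Any vertex of the resulting nonempty polytope lies in a face of $\Pi$ of dimension at most $\omega$. So $\Gamma$ is unchanged if $X$ is restricted to such faces.

The contribution of one face to $\Gamma$ is defined by an existential formula in $O(\omega)$ variables, with polynomials of degree at most six. The variables are coordinates on the face and the entries of $G,U,V,\Sigma,\Sigma_+$. The leading triples are specified by
$$U^{\mathrm T}U=V^{\mathrm T}V=I,\qquad XV=U\Sigma,\qquad X^{\mathrm T}U=V\Sigma,\qquad\Sigma_{ii}>\theta.$$
By Fact A3, $\Gamma$ has a quantifier-free description by polynomials of degree at most $\Delta\le2^{Cn(n-r+s)}$, with $C$ absolute.

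For small $u>0$, let $\gamma(u)=\min\{v:(u,v)\in\Gamma\}$. This is well defined, as one sees by rescaling $G$ at a zero of $\phi$. The graph of $\gamma$ lies in the boundary of $\Gamma$. Thus $R(u,\gamma(u))=0$ for all small $u>0$ and some nonzero polynomial $R$ of degree at most $\Delta$.

By Fact A4 and compactness, $\gamma(u)$ is bounded below by a positive multiple of $u^{\beta_0}$ for some $\beta_0<2$. Its Puiseux expansion therefore starts with a term $au^\beta$, where $a>0$ and $\beta<2$. In $R(u,\gamma(u))$, at least two monomials must have the same lowest order. So $\beta$ is a fraction with denominator at most $\Delta$, and $\beta\le2-1/\Delta$. For some $a'>0$ we obtain

$$\|\nabla\phi\|\ge a'\phi^{\,1-1/(2\Delta)}\qquad\text{on }\mathcal D\text{ wherever }\phi\text{ is small}. \tag{20}$$

Now take $X\in\mathcal K$ near $X^0$, and let $G$ contain its last $n-r$ right singular vectors. Then $\phi(X,G)\le n\,\sigma_{r+1}(X)^2$, and the distance from $(X,G)$ to the boundary of $\mathcal D$ is bounded away from zero.

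Follow the negative gradient flow of $\phi$ from this point. By (20), while the flow stays in $\mathcal D$, the function $\phi^{1/(2\Delta)}$ decreases at rate at least $a'/(2\Delta)$ per unit length. The trajectory therefore has length $O(\sigma_{r+1}(X)^{1/\Delta})$ and never leaves $\mathcal D$. It converges to a critical point, which is a zero of $\phi$ by (20). Hence $\operatorname{dist}(X,\mathcal F)=O(\sigma_{r+1}(X)^{1/\Delta})$. ■

**Remark 2.** Let $r=n-1$. If the norm constraint is inactive on $\mathcal F$, then $p=2^{-Cn}$ is exact. Any example that needs $p=2^{-\Omega(n^2)}$ must have a feasible matrix with $\Omega(n)$ singular values equal to one. The matrix $X^0$ of Theorem 2 has $\dim\ker\mathcal M(0)=4k$ of them.

### 3.3. The order for all ranks

Theorems 2 and 3 match when $r$ is proportional to $n$. For smaller ranks the LMI is unnecessary, because the rank constraint itself can square matrices.

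**Corollary 1.** *For all $1\le r<n$,*
$$2^{-10nr}\le p^*(n,r)\le2^{-nr/1000}.$$
*The maximum over $\mathcal L$ of the number of connected components of $\mathcal F$ lies between $2^{nr/1000}$ and $2^{5nr}$.*

*Proof.* Theorem 3 and Lemma 4 give the lower bound on $p^*$ and the upper bound on the number of components. If $r>n/2$ and $r\ge22$, Theorem 2 gives the other two bounds, since
$$N\ge r^2/392-1/8\ge r^2/500\ge nr/1000.$$

In the remaining cases, let $k$ be the largest odd integer not exceeding $\min\{r,n-r\}$. Put $\ell=\lfloor(n-r)/k\rfloor$, and take $N,A,c$ from Lemma 1. If $r\le n/2$, then $k+1\ge r$ and $k\ell\ge n/4$, so $\ell N\ge nr/32$. If $n/2<r\le21$, then $nr<1000$. In both cases $\ell N\ge nr/1000$.

For $x=(x^1,\dots,x^\ell)\in\mathbb R^{\ell N}$, put $G=(A(x^1),\dots,A(x^\ell))$. For $S\in\mathcal S^{k\ell}$, let $\hat c(S)$ list the values of $c$ on the diagonal blocks of $S$. Then $\hat c$ is surjective, and $x\mapsto\hat c(G^{\mathrm T}G)$ is a squaring chain of length $\ell N$. Let $\mathcal L$ consist of the matrices
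$$\frac12\begin{pmatrix}I_k&G\\G^{\mathrm T}&S\end{pmatrix}\oplus\frac12I_{r-k}\oplus0_{n-r-k\ell}\qquad\text{with}\quad\hat c(S)=Tx+b.$$
Such a matrix has rank at most $r$ exactly when $S=G^{\mathrm T}G$, and it lies in $\bar{\mathcal C}$ when $x$ and $S$ are small. Hence every point of $\mathcal F$ comes from a zero of $e_b$, and every small zero gives a point of $\mathcal F$. Lemma 2(ii) supplies $2^{\ell N}$ isolated feasible points.

For $b=0$, the set $\mathcal F$ is a single point. Let $J$ be a linear right inverse of $\hat c$. Along the curve of Lemma 2(i), set $S=G^{\mathrm T}G-J(e_0(x(t)))$. This gives a curve in $\mathcal K$ with nonzero initial velocity and $\sigma_{r+1}=O(t^{2^{\ell N}})$. As in (17), exactness fails for a suitable $f$ whenever $p>2^{-\ell N}$. ■

## 4. Applications

### 4.1. Growth of the penalty parameter

Penalty algorithms typically fix $p$ and increase $\mu$. On the first instance of Theorem 2, the required growth is extremely fast.

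**Corollary 2.** *In Theorem 2(i), let $\langle\nabla f(X^0),X'(0)\rangle\ne0$ and $g(u)=u^p$. Then (2) is exact if and only if $p\le1/\nu$. For $p>1/\nu$, there is $a_0>0$ such that, for all small $\varepsilon>0$, a global minimizer of (2) can lie within distance $\varepsilon$ of $X^0$ only if*
$$\mu\ge a_0\,\varepsilon^{\,1-p\nu}.$$

*Proof.* The first claim follows from Theorem 2(i) and Lemma 4. A minimizer within distance $\varepsilon$ of $X^0$ has value at least $f(X^0)-L_f\varepsilon$. Comparing with (17) at $|t|=2L_f\varepsilon/a$ gives $\mu|t|^{p\nu}\ge L_f\varepsilon$. ■

For example, $n=500$ and $r=499$ give $k=71$ and $\nu=2^{667}$. For $n=2000$ and $r=1999$ we get $k=285$ and $\nu=2^{10297}$. A scheme that solves each subproblem globally and multiplies $\mu$ by five needs at least $(p\nu-1)\log_5(1/\varepsilon)-O(1)$ outer iterations to reach accuracy $\varepsilon$.

**Remark 3.** The bound on $\mu$ uses only that the penalized objective is at least $f$ and satisfies (17). It therefore persists if the constraint $X\in\mathcal L$ is replaced by any nonnegative penalty that vanishes on $\mathcal L$.

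It also persists for the factorized model of Zhang *et al.* (2025) with $d$ columns, $r+1\le d\le n$. That model writes $X=UV^{\mathrm T}$ and charges $g_1(\|U_{:,i}\|)+g_2(\|V_{:,i}\|)$ for each $i>r$, where
$$u^p=\min\{g_1(u_1)+g_2(u_2):u_1u_2=u,\ u_1,u_2\ge0\}.$$
These charges are nonnegative, and splitting the singular values of $X(t)$ optimally gives (17) again.

### 4.2. Number of local minimizers

**Corollary 3.** *In Theorem 2(ii), let $g$ be continuous and positive on $(0,1]$. For every $f$ and all large $\mu$, problem (2) has at least $2^N\ge2^{r^2/500}$ local minimizers.*

*Proof.* Surround the $2^N$ feasible points by disjoint closed balls centered at them. On the intersection of $\mathcal K$ with their boundary spheres, the penalty term is bounded below by a positive constant. For large $\mu$, the minimum of $F_\mu$ over the part of $\mathcal K$ in each ball is therefore attained away from the sphere. Such a point is a local minimizer of (2). ■

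## 5. Conclusion

Under arbitrary affine constraints, the exact penalty theorem for the spectral norm ball holds with exponent $2^{-\Theta(nr)}$, and this order cannot be improved. For $r=n-1$, an active norm constraint raises the worst-case value of $\log(1/p)$ from $O(n)$ to $\Theta(n^2)$. The reason is that the region defined by an LMI of order $m$ can touch a parabola to order $2^{\Theta(m^2)}$.

These are worst-case results for specially constructed subspaces, and they do not describe generic constraints. Two questions remain. The constants in Corollary 1 are far apart, and we have not determined the correct ones. We also do not know whether the dependence on $s$ in Theorem 4 is optimal when $n-r\ll s\ll n$.

## Appendix A

### Quoted results

These results are used only for the upper bounds. In Facts A1 and A2, $\Phi:\mathbb R^m\to\mathbb R^l$ is a polynomial map of degree at most two with nonempty real zero set $\mathcal V$.

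**Fact A1.** (Kurdyka and Spodzieja, 2014; Li *et al.*, 2015, Cor. 3.8) *For every compact set there is $\kappa>0$ such that, on that set,*
$$\operatorname{dist}(w,\mathcal V)\le\kappa\|\Phi(w)\|^{1/(2\cdot9^{m-1})}.$$

**Fact A2.** (Milnor, 1964) *The set $\mathcal V$ has at most $2\cdot3^{m-1}$ connected components.*

**Fact A3.** (Basu *et al.*, 2006, Thm. 14.16) *Let a subset of $\mathbb R^2$ be defined by a formula with one block of $m$ existentially quantified real variables and polynomials of degree at most $d\ge2$. Then it has a quantifier-free description by polynomials of degree $d^{O(m)}$. The implied constant is absolute and, in particular, independent of the number of polynomials.*

**Fact A4.** (Łojasiewicz gradient inequality; Bolte *et al.*, 2007, Thm. 3.1) *Let $\phi\ge0$ be a continuously differentiable semialgebraic function on a Euclidean space, with $\phi(w^0)=0$. There are $a>0$ and $\vartheta\in(0,1)$ such that $\|\nabla\phi\|\ge a\phi^{\vartheta}$ near $w^0$.*
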